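# Complexity of Decentralized Control: One Reduction for Three Special Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen and Zilberstein showed that finite-horizon decentralized MDPs stay NEXP-complete when rewards are independent, even if the agents interact only through events, or only through the sets of actions available to them. We obtain all three results from one short reduction from TILING. One agent learns two board squares and names a tile for each. The other privately chooses one of the two squares to listen to, and must predict its tile. The construction needs no echo of the questions and no argument about lying, and it uses no earlier hardness result for decentralized control.

## 1 Introduction

A team of agents must often plan in advance for situations in which each member will see only part of the world. Bernstein et al. [1, 2] proved that finite-horizon planning of this kind is NEXP-complete. This holds even for two agents whose observations, taken together, reveal the state: a *decentralized Markov decision process*, or Dec-MDP. If transitions and observations are independent and only the reward is shared, the complexity falls to NP [3, 4].

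The main result of Allen and Zilberstein [5, Theorems 4, 5 and 7] is that three other restrictions bring no such relief. The problem is still NEXP-complete with (a) independent rewards, (b) independent rewards and the event-driven interactions of Becker et al. [6], or (c) independent rewards and the state-dependent actions of Guo and Lesser [7]. Their proofs, outlined in [5] and detailed in [8], rework the Dec-MDP reduction of [2] once for each model.

We replace that underlying reduction with a simpler one. Its only interaction is a single bit per step, passed from the first agent to the second, and each of the three models can carry that bit directly. The only result we assume is the NEXP-completeness of TILING.

The ingredients have known sources. From [1] we take the reading of a policy as a tiling, the test on two random squares, and the comparison of those squares bit by bit. Giving a whole constraint to one player, and checking one of its variables against another player, is the *oracularization* technique of Fortnow, Rompel and Sipser [9]; see also [10, §2.3]. A channel on which the receiver secretly selects one of two messages is an idealized *oblivious transfer* [11]. Our contribution is to combine these so that no part of the state has to be hidden from both agents.

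## 2 Basic definitions

**Definition 1** (Dec-POMDP and Dec-MDP). A *Dec-POMDP* has agents $\alpha_1,\dots,\alpha_n$, a finite state set $S$ with an initial state, finite action sets $A_i$ and observation sets $\Omega_i$, and a horizon $T$. At each time $0,\dots,T-1$, in state $s$, the agents take a joint action $a$ and collect reward $R(s,a)$. The next state $s'$ is drawn from $P(\cdot\mid s,a)$, and a joint observation is drawn from $O(\cdot\mid a,s')$. Each agent sees only its own component. The process is a *Dec-MDP* if the joint observation determines $s'$.

**Definition 2** (Policies and value). A *joint policy* gives each agent a map from its own observation histories to its actions. Its *value* is the expected total reward. The decision problem asks whether some joint policy has value at least a given threshold.

Models are given by tables with rational entries, and the horizon is written in unary. The convention $T<|S|$ of [1] would serve equally well, since our instances satisfy it.

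## 3 The upper bound and the earlier reduction

Membership in NEXP is standard [1]. We give the argument in a form that also covers the models of Section 5.

**Theorem 1** (Upper bound). *The finite-horizon Dec-POMDP problem is in NEXP.*

*Proof.* A *run*, meaning a complete sequence of states, joint actions and joint observations, has polynomial length. There are thus at most exponentially many runs and observation histories. Guess a joint policy as a table. For each run that agrees with it, compute the probability and total reward of the run, as a product and a sum of table entries. Add up the weighted rewards and compare with the threshold. □

An instance of TILING consists of an integer $N\ge1$ in binary, a set $L$ of tiles, a tile $t_*\in L$, and relations $H,V\subseteq L\times L$. The *board* is $\{0,\dots,N-1\}^2$. A map $g$ from the board to $L$ is a *consistent tiling* if $g(0,0)=t_*$ and

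$$\big(g(x,y),\,g(x+1,y)\big)\in H,\qquad \big(g(x,y),\,g(x,y+1)\big)\in V$$

whenever the two squares involved are on the board. Deciding whether a consistent tiling exists is NEXP-complete [12, 13].

In [1], the environment sends a random square to each of two agents, records how the squares are related, and checks the tiles that the agents return. The record is hidden from both agents, so the process is not a Dec-MDP, and [1] leaves the two-agent Dec-MDP case open.

The solution in [2] postpones the comparison. After choosing tiles, the agents echo their squares back, and the process compares the echoes. To deter lying, it remembers a secretly selected bit of each original square. One must then prove that the information exposed during the echo never lets an agent lie safely.

We instead let one agent see both squares, together with the whole comparison. The only secret kept from that agent is which square its partner received, and the partner can hold that secret.

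## 4 Factored Dec-MDPs with a one-bit signal

**Definition 3** (Factored models). A Dec-MDP is *factored* if $S=S_0\times S_1\times\dots\times S_n$. The *local state* of $\alpha_i$ is its component in $S_0\times S_i$. The model is *locally fully observable* if each agent's observation determines its local state. It is *reward independent* if the reward is an increasing function of local rewards $R_i$, each depending only on the local state and action of $\alpha_i$.

In our instances the reward is a sum of local rewards, and the shared component $S_0$ is a single point, which we omit. We use two agents. Any larger number is reached by adding agents with one state, one action and zero reward.

### 4.1 Tiling constraints need little memory

Fix a TILING instance. Let $m$ be the number of binary digits of $N$, and put $\ell=2m$. Call the elements of $Q=\{0,\dots,2^m-1\}^2$ *squares*; they include the board. The *address* of $(x,y)$ is the $\ell$-bit string formed by $x$ and then $y$, most significant digits first. For squares $p_0=(x_0,y_0)$ and $p_1=(x_1,y_1)$, define the set of allowed tile pairs

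$$C(p_0,p_1)=\begin{cases}
\{(t_*,t_*)\} & \text{if } p_1=p_0=(0,0),\\
\{(t,t):t\in L\} & \text{if } p_1=p_0\ne(0,0),\\
H & \text{if } p_1=p_0+(1,0) \text{ and } p_1 \text{ is on the board},\\
V & \text{if } p_1=p_0+(0,1) \text{ and } p_1 \text{ is on the board},\\
L\times L & \text{otherwise.}
\end{cases}$$

A consistent tiling exists if and only if there are maps $g_0,g_1:Q\to L$ with

$$\big(g_0(p_0),\,g_1(p_1)\big)\in C(p_0,p_1)\quad\text{for all } p_0,p_1\in Q. \tag{1}$$

Indeed, taking $p_0=p_1$ in (1) gives $g_0=g_1$, and (1) then says exactly that this map is a consistent tiling on the board. Conversely, any extension of a consistent tiling to $Q$ serves as both $g_0$ and $g_1$.

Write $[z]=\max(-1,\min(2,z))$. The case that applies in the definition of $C$ can be read from the vector

$$c=\big([x_1-x_0],\ [x_1-0],\ [x_1-N],\ [y_1-y_0],\ [y_1-0],\ [y_1-N]\big)\in\{-1,0,1,2\}^6,$$

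so we also write $C(c)$.

This vector can be computed while the two addresses are read in parallel. Each entry compares two $m$-bit numbers. Reading one more digit of each changes the difference $z$ of their prefixes to $2z+e$, where $e\in\{-1,0,1\}$ is the difference of the digits. Now $z\le-1$ implies $2z+e\le-1$, and $z\ge2$ implies $2z+e\ge2$. Hence

$$[2z+e]=\big[\,2[z]+e\,\big].$$

Starting from $c=0$, we can therefore update $c$ using only its old value, the position in the address, and the two current bits.

### 4.2 One bit per step is enough to test a tiling

Let $\Gamma=\{0,1\}\cup L$. The local states of the two agents are the tuples

$$s_1=(k,u_0,u_1,c),\qquad s_2=(k,b,v),$$

with $u_0,u_1,v\in\Gamma$, $b\in\{0,1\}$, and $c$ as above. Each agent has its own clock $k\in\{0,\dots,\ell+3\}$, which advances at every step until it reaches $\ell+3$. All components start at $0$. Each agent observes exactly its own local state. The action sets are $A_1=L\times L$ and $A_2=L$.

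The agents are linked by a *signal*, in which $k$ denotes the clock of $\alpha_2$:

$$\sigma(s_1,s_2)=\begin{cases}
1 & \text{if } 1\le k\le \ell \text{ and } u_b=1,\\
1 & \text{if } k=\ell+2 \text{ and } u_b=v,\\
0 & \text{otherwise.}
\end{cases}$$

The table gives the transition out of each clock value, with $\sigma$ evaluated before the transition. To *draw* is to set $u_0,u_1$ to independent fair bits, and to update $c$ with them as the bits at position $k+1$ of the two addresses. Apart from the clocks, components not mentioned keep their values.

| Clock $k$ | Agent $\alpha_1$ | Agent $\alpha_2$ |
|---|---|---|
| $0$ | draw | $b\leftarrow$ an independent fair bit |
| $1,\dots,\ell-1$ | draw | $v\leftarrow\sigma$ |
| $\ell$ | no change | $v\leftarrow\sigma$ |
| $\ell+1$ | $(u_0,u_1)\leftarrow a_1$ | $v\leftarrow a_2$ |
| $\ell+2$ | no change | $v\leftarrow\sigma$ |
| $\ell+3$ | no change | no change |

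The reward is $R_1(s_1)+R_2(s_2)$. At clock $\ell+3$, we set $R_1=-1$ if $(u_0,u_1)\notin C(c)$, and $R_2=-1$ if $v\ne1$. All other local rewards are $0$. The horizon is $T=\ell+4$.

There are $O(\ell|L|^2)$ local states per agent, and all the tables can be written in polynomial time. We call this the *signal process*.

**Lemma 1.** *The signal process has a joint policy of value at least $0$ if and only if a consistent tiling exists.*

*Proof.* The bits drawn into $u_0$ and $u_1$ spell the addresses of two squares $p_0$ and $p_1$. Every triple $(p_0,p_1,b)$ has positive probability, and there is no other randomness. Only the actions at time $\ell+1$ have any effect.

For $1\le k\le\ell$, the signal at time $k$ is the $k$th bit of the address of $p_b$. So at time $\ell+1$, the history of $\alpha_2$ determines, and is determined by, the pair $(b,p_b)$. Likewise, the history of $\alpha_1$ determines, and is determined by, the pair $(p_0,p_1)$. Choosing a joint policy thus amounts to choosing arbitrary functions

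$$a_1=\big(f_0(p_0,p_1),\,f_1(p_0,p_1)\big),\qquad a_2=g_b(p_b).$$

Agent $\alpha_1$ avoids its penalty exactly when $a_1\in C(p_0,p_1)$. Agent $\alpha_2$ avoids its penalty exactly when $f_b(p_0,p_1)=g_b(p_b)$. No reward is positive, so the value is at least $0$ if and only if both conditions hold for every triple. Taking both values of $b$, this means

$$\big(f_0(p_0,p_1),\,f_1(p_0,p_1)\big)=\big(g_0(p_0),\,g_1(p_1)\big)\in C(p_0,p_1)\quad\text{for all }p_0,p_1.$$

Such functions exist if and only if (1) has a solution. □

## 5 Three subclasses of interactions

It remains to say how each model delivers the signal. Each theorem below holds for every $n\ge2$.

### 5.1 Reward-independent models carry the signal in their transitions

**Theorem 2** ([5, Theorem 4]). *The finite-horizon problem for factored, reward-independent Dec-MDPs with $n$ agents is NEXP-complete.*

*Proof.* Theorem 1 gives membership. The signal process is factored, its joint observation $(s_1,s_2)$ is its state, and its reward is a sum of local rewards. It therefore already belongs to the class, and Lemma 1 gives hardness. □

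### 5.2 Event-driven models carry the signal in a dependency

**Definition 4** (Events). A *local history* of $\alpha_i$ is a possible sequence of its local states and actions, starting from its initial state. An *event* for $\alpha_i$ is a set of local transitions $(s_i,a_i,s_i')$. It *occurs* in a local history if one of its members does. It is *proper* if no local history contains two of its members, or the same member twice.

**Definition 5** (Event-driven interactions [5, 6]). The model is factored and locally fully observable, with additive local rewards. A *dependency* $\langle E,D\rangle$ consists of a proper event $E$ for one agent and a set $D$ of local state-action pairs of another. Each pair lies in at most one dependency. The *indicator* of a pair is $1$ if it lies in a dependency whose event has occurred, and $0$ otherwise. An agent's next local state has a distribution that depends only on its local state, its action, and their indicator. The agent observes the indicator after acting.

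**Theorem 3** ([5, Theorem 5]). *The finite-horizon problem for factored, locally fully observable Dec-MDPs with $n$ agents, independent rewards and event-driven interactions is NEXP-complete.*

*Proof.* The indicators can be read off a run, so the proof of Theorem 1 gives membership.

For hardness, take the signal process. For each local state $s_2$ with clock $k\in\{1,\dots,\ell\}\cup\{\ell+2\}$, introduce the dependency $\langle E(s_2),\ \{s_2\}\times A_2\rangle$, where

$$E(s_2)=\{(s_1,a_1,s_1') : s_1 \text{ has clock } k-1,\ \ s_1' \text{ has clock } k,\ \ \sigma(s_1',s_2)=1\}.$$

This event is proper, because a local history passes from clock $k-1$ to clock $k$ at most once. The sets $\{s_2\}\times A_2$ are disjoint.

When $\alpha_2$ acts in $s_2$, the time is $k$, and the transition of $\alpha_1$ from clock $k-1$ to clock $k$ has just ended in its current state. So the indicator equals the signal, and we may write it in place of $\sigma$ throughout the table. The transitions then have the required form. Observing the indicator tells $\alpha_2$ nothing extra, since it is the next value of $v$. Lemma 1 applies. □

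### 5.3 State-dependent-action models carry the signal in a forced action

**Definition 6** (State-dependent actions [5, 7]). The model is factored, and each agent's local state evolves independently, according to that state and the agent's own action. The reward is a sum of functions of the local states. In global state $s$, agent $\alpha_i$ must choose from a nonempty set $B_i(s)\subseteq A_i$. It observes its local state and this set.¹

**Theorem 4** ([5, Theorem 7]). *The finite-horizon problem for factored, locally fully observable Dec-MDPs with $n$ agents, independent rewards and state-dependent action sets is NEXP-complete.*

*Proof.* Count the available sets among the observations, and guess only policies that respect them. The proof of Theorem 1 then gives membership.

For hardness, take the signal process, enlarge $A_2$ to $\Gamma$, and set

$$B_1(s)=A_1,\qquad B_2(s)=\begin{cases}L & \text{if the clock of }\alpha_2\text{ is }\ell+1,\\ \{\sigma(s)\} & \text{otherwise.}\end{cases}$$

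Replace each entry $v\leftarrow\sigma$ of the table by $v\leftarrow a_2$. All transitions are now local. The states evolve as before, because in those steps $a_2=\sigma$ is forced.

The sets that $\alpha_2$ sees through time $\ell+1$ are $\{0\}$, then singletons containing the bits of $p_b$, and then $L$. Its history at its only real choice is therefore still equivalent to $(b,p_b)$, and Lemma 1 applies. □

### 5.4 Discussion of the results

The remembered bits, the echo, and the proof that the echo is truthful have all disappeared. No agent ever reports a square, so there is nothing to lie about. The separate reworking of the reward for each model has also gone. The two tests of an oracularized game belong naturally to different agents, so the reward is a sum of local terms from the start.

The instances are also more restricted than the theorems require. Influence runs in one direction, since nothing that $\alpha_2$ does or sees affects $\alpha_1$. Each agent makes just one decision that matters. Theorem 3 uses at most $|S_2|$ dependencies, which recovers the remark in [5, §5.2.1] that linearly many suffice. (The separate upper bound stated there for logarithmically many dependencies is not treated here.) Finally, Theorem 2 contains the two-agent Dec-MDP theorem of [2], which thus receives a shorter proof as well.

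## 6 Conclusions

The three hardness results of Allen and Zilberstein have a common cause. Each model lets one agent watch one of two parts of another agent's state, without the watched agent knowing which. That is enough to force the watched agent's answers to agree with a single tiling of an exponentially large board. Any subclass of Dec-MDPs that is to avoid NEXP-hardness must therefore exclude the signal process, and requiring local rewards, local full observability and one-way influence does not exclude it.

## Footnotes

¹ Policies depend on histories here too, as in [5, Definition 3]. A passing remark in [5, §5.3] speaks of maps from local states to actions. It cannot be meant as a restriction to memoryless policies: those can be guessed and evaluated in polynomial time, which would put the problem in NP.
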